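\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\too}{\rightrightarrows}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\LS}{Limsup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Conditions}

\title{Cell decomposition suffices for the equivalence of conservative
and semismooth derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davis and Drusvyatskiy proved that, for semialgebraic data, a generalized
derivative is conservative exactly when it is semismooth, and that both
properties can be read off from a partition of the domain into manifolds.
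Their proof imports the projection formula for Clarke subgradients, which rests
on Whitney stratifications, and a generic continuity theorem for set-valued
maps. We give a short proof of the full equivalence that imports neither. Its
only geometric tool is cell decomposition, and the projection formula for
Lipschitz functions comes out as a consequence.
\end{abstract}

\section{Introduction}

A nonsmooth algorithm replaces the Jacobian of a locally Lipschitz map $F$ by a
set of matrices $G(x)$. Its analysis then depends on how faithfully $G$ records
the variation of $F$. Two requirements are in common use.

\paragraph{Conservativity.}
For subgradient methods and automatic differentiation
\cite{DDKL,BP}, one asks that every absolutely continuous curve $\gamma$ obey
the chain rule
\[
G(\gamma(t))\dot\gamma(t)=\Big\{\frac{d}{dt}F(\gamma(t))\Big\}
\qquad\text{for a.e. }t.
\]

\paragraph{Semismoothness.}
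For Newton methods \cite{QS}, one uses a property going back to Mifflin
\cite{Mifflin}: at each point $x$,
\[
\sup_{A\in G(y)}\|F(y)-F(x)-A(y-x)\|=o(\|y-x\|)\qquad\text{as }y\to x.
\]

\bigskip
The Clarke Jacobian of a semialgebraic map meets both requirements
\cite{DDKL,BDL}. Davis and Drusvyatskiy \cite[Theorem 3.5]{DD} showed that this
is no coincidence. They allow a set-valued directional derivative $D(x,u)$ in
place of $G(x)u$, and obtain the following result, stated precisely as
Theorem~\ref{thm:main} below.

\begin{theorem}[Informal]
For semialgebraic $F$ and $D$, the following are equivalent: $D$ is semismooth;
$D$ is conservative; $D$ equals the directional derivative of $F$ in all
directions tangent to some finite partition of $\R^n$ into semialgebraic
manifolds; the values of $D$ come from Clarke subgradients plus normal vectors
to such a partition.
\end{theorem}

The proof in \cite{DD} uses two substantial outside results. One is the
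projection formula of Bolte, Daniilidis, Lewis and Shiota
\cite[Proposition 4]{BDLS}, proved by means of a Whitney stratification of the
graph. The other is generic inner semicontinuity of semialgebraic set-valued
maps \cite[Proposition 2.28]{DL}. Two observations let us do without them.

First, we encode $D$ in one scalar residual. Because the residual is Lipschitz
in the direction variable, a single cell decomposition for it already yields
the required partition. Passing from semismoothness to the tangential identity
then takes one limit.

Second, we apply the equivalence to the ordinary directional derivative $F'$.
This map satisfies the tangential identity trivially, so it is semismooth. The
semismoothness inequality survives limits and convex combinations, so Clarke
subgradients satisfy it as well. They therefore satisfy the tangential
identity, and that is the projection formula. Thus \cite{DD} deduces
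semismoothness of Clarke subgradients from the projection formula, whereas we
argue in the opposite direction. Tangent spaces of adjacent manifolds are never
compared, so no Whitney condition arises.

Several of our steps have precedents. The curve argument for semismoothness,
the reflection $D(x,u)\mapsto-D(x,-u)$, and the treatment of nontangent
directions are taken from \cite{DD}. Almost everywhere tangency of a curve to a
partition is used in \cite{DIL,DDKL}. Stability of semismoothness under limits
and convex hulls is known; see \cite{QS,GO}. Lemma~\ref{lem:cont} is an easy
case of the principle that fiberwise continuity implies piecewise continuity
\cite{Speissegger}. All of these steps are proved below, and our contribution
is the shorter route through them.

Among related works, Lewis and Tian \cite{LT}, following \cite{BP}, described
conservative fields by subgradients and normals. Pauwels \cite{Pauwels} showed
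that definable curves suffice to test conservativity, and Schechtman
\cite{Schechtman} that projection formulas persist when a graph is closed.
These papers all work with Whitney stratifications. Without semialgebraicity,
semismooth generalized gradients are still conservative
\cite[Proposition 6.2]{BLP}, but the converse fails \cite{BLP,Traore}.

\section{Notation and preliminaries}

This section fixes notation, states the cell decomposition theorem, and draws
two consequences from it.

\subsection{Variational analysis}

Norms are Euclidean, and $\dist(X,Y)$ is the Hausdorff distance between sets.
The outer limit $\LS_{y\to x}G(y)$ collects the limits of sequences
$v_j\in G(y_j)$ with $y_j\to x$, $y_j\ne x$. Manifolds are embedded, with
tangent and normal spaces written $T_M(x)$ and $N_M(x)$.

Let $F\colon\R^n\to\R^m$ be locally Lipschitz, and suppose that all directional
derivatives $F'(x,u)=\lim_{s\searrow0}(F(x+su)-F(x))/s$ exist. If a curve
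$\gamma$ has derivative $u$ at $t$, then
$F(\gamma(t+s))=F(\gamma(t)+su)+o(s)$, and hence
\begin{equation}\label{eq:chain}
\lim_{s\searrow0}\frac{F(\gamma(t+s))-F(\gamma(t))}{s}=F'(\gamma(t),u).
\end{equation}
The Clarke subdifferential of a locally Lipschitz function $f\colon\R^n\to\R$ is
\[
\partial_C f(x)=\conv\Big\{\lim_{j\to\infty}\nabla f(x_j):
x_j\to x,\ f\text{ is differentiable at }x_j\Big\}.
\]
It has nonempty values and is locally bounded.

\subsection{Semialgebraic geometry}

A set is semialgebraic if it is a finite Boolean combination of sets given by
polynomial inequalities, and a map is semialgebraic if its graph is. By the
Tarski--Seidenberg principle, any set defined from semialgebraic sets by a
first-order formula is semialgebraic. We use this freely for suprema, limits,
derivatives and (through Carath\'eodory's theorem) convex hulls.

A \emph{decomposition} of $\R^k$ into \emph{cells} is defined inductively,
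starting from the single cell $\R^0$. Given a decomposition of $\R^{k-1}$,
choose on each of its cells $P$ finitely many semialgebraic $C^1$ functions
$\xi_1<\dots<\xi_r$, possibly none. Then cut $P\times\R$ into their
\emph{graphs} and the \emph{bands}
\[
\{(p,s)\in P\times\R:\xi_j(p)<s<\xi_{j+1}(p)\},\qquad 0\le j\le r,
\]
where $\xi_0=-\infty$ and $\xi_{r+1}=+\infty$. Every cell is a semialgebraic
$C^1$ manifold, and every band is open in $P\times\R$. The following textbook
theorem can be found in \cite[Chapter 7, \S3]{vdD} or \cite[4.2]{vdDM}.

\begin{theorem}[Cell decomposition]\label{thm:cell}
Given finitely many semialgebraic subsets of $\R^k$, there is a decomposition
in which each of them is a union of cells. Given also a semialgebraic real
function on one of these sets, the decomposition can be chosen so that the
function is $C^1$ on each cell in its domain.
\end{theorem}

In particular, a semialgebraic function $g\colon(0,a)\to\R$ has a limit in
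$[-\infty,\infty]$ at $0$, because each set $\{g>c\}$ is a finite union of
points and intervals. Applied to difference quotients, this shows that
$F'(x,u)$ always exists when $F$ is semialgebraic and locally Lipschitz.

By a \emph{partition} we mean a partition $\cA$ of $\R^n$ into finitely many
semialgebraic $C^1$ manifolds. We write
\[
T\cA=\{(x,u):x\in M\in\cA,\ u\in T_M(x)\}.
\]
By Theorem~\ref{thm:cell}, any two partitions $\cA_1,\cA_2$ have a common
refinement $\cA$, and then $T\cA\subset T\cA_1\cap T\cA_2$.

The first lemma is a form of the classical curve selection lemma.

\begin{lemma}[Curve selection]\label{lem:curve}
Let $F\colon\R^n\to\R^m$ be semialgebraic and locally Lipschitz, let
$S\subset\R^n$ be semialgebraic, and let $x\notin S$ lie in the closure of $S$.
Then there is a semialgebraic curve $\gamma\colon[0,\delta]\to S\cup\{x\}$,
with $\delta>0$ and $\|\gamma(t)-x\|=t$, such that $\gamma$ and $F\circ\gamma$
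are $C^1$ on $[0,\delta]$.
\end{lemma}

\begin{proof}
Split $\{(t,y):y\in S,\ \|y-x\|=t\}$ into cells. One of them lies over an
interval $(0,a)$. Its slices at fixed $t$ are bounded, so it is built from
$(0,a)$ using only graphs and bands between two graphs. Following the graph, or
the midpoint of the band, at each step defines $\gamma(t)$. Put $\gamma(0)=x$.

Let $h$ be a coordinate of $\gamma$ or of $F\circ\gamma$. Then
$h(t)-h(0)=O(t)$, the function $h$ is $C^1$ for small $t>0$, and $\dot h$ has a
limit in $[-\infty,\infty]$ at $0$. By the mean value theorem, $(h(t)-h(0))/t$
has the same limit, which is therefore finite. Hence $h$ is $C^1$ on
$[0,\delta]$ for small $\delta$.
\end{proof}

The second lemma supplies the partition in the main theorem.

\begin{lemma}[Continuity on cylinders]\label{lem:cont}
Let $e\colon\R^n\times\R^k\to\R$ be semialgebraic. Suppose that for each $x$
there is an $L$ such that $e(y,\cdot)$ is $L$-Lipschitz for all $y$ near $x$.
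Then there is a partition $\cA$ such that the restriction of $e$ to
$M\times\R^k$ is continuous for each $M\in\cA$.
\end{lemma}

\begin{proof}
Take a decomposition of $\R^{n+k}$ on whose cells $e$ is continuous, and let
$\cA$ be the decomposition of $\R^n$ from which it is built. Fix
$x\in M\in\cA$, $z\in\R^k$ and $\epsilon>0$. Each step of the construction
involves only finitely many graphs. So by perturbing $z_1,\dots,z_k$ in turn, we
find $z'$ with $\|z'-z\|<\epsilon$ such that the cell containing $(x,z')$ arises
from $M$ by taking a band $k$ times. This cell is open in $M\times\R^k$, so
$e(y,z')\to e(x,z')$ as $y\to x$ in $M$. For $y\in M$ near $x$ and
$\|\zeta-z\|<\epsilon$ we have
\[
|e(y,\zeta)-e(x,z)|\le|e(y,z')-e(x,z')|+3L\epsilon .
\]
Since $\epsilon$ is arbitrary, continuity at $(x,z)$ follows.
\end{proof}

\section{Main results}

From now on, $F\colon\R^n\to\R^m$ is semialgebraic and locally Lipschitz, and
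$D\colon\R^n\times\R^n\too\R^m$ is a semialgebraic set-valued map. The
assumption and the five conditions below are those of \cite{DD}.

\begin{assumption}\label{ass}
The map $D$ has three properties.
\begin{enumerate}
\item {\bf (Full domain)} $D(x,u)\neq\emptyset$ for all $x,u$.
\item {\bf (Homogeneity)} $D(x,0)=\{0\}$ and $D(x,tu)=tD(x,u)$ for all $x,u$
and $t>0$.
\item {\bf (Lipschitz continuity)} For each $x$ there is an $L$ such that
\[
\dist(D(y,u),D(y,u'))\le L\|u-u'\|
\qquad\text{for all $u,u'$ and all $y$ near $x$.}
\]
\end{enumerate}
\end{assumption}

\begin{condition}
The properties to be compared are the following.
\begin{enumerate}
\item\label{c1} {\bf (Semismooth I)} At every $x$,
\[
\LS_{y\to x}\frac{F(y)-F(x)-D(y,y-x)}{\|y-x\|}=\{0\}.
\]
\item\label{c2} {\bf (Semismooth II)} At every $x$,
\[
\LS_{y\to x}\frac{F(y)-F(x)+D(y,x-y)}{\|y-x\|}=\{0\}.
\]
\item\label{c3} {\bf (Conservative derivative)} Every absolutely continuous
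$\gamma\colon[0,1]\to\R^n$ satisfies
\[
D(\gamma(t),\dot\gamma(t))=\Big\{\frac{d}{dt}F(\gamma(t))\Big\}
\qquad\text{for a.e. }t.
\]
\item\label{c4} {\bf (Stratified derivative)} For some partition $\cA$,
\[
D(x,u)=\{F'(x,u)\}\qquad\text{for all }(x,u)\in T\cA.
\]
\item\label{c5} {\bf (Stratified subdifferential)} For some partition $\cA$, we
have $D(x,u)\subset J(x)u$ whenever $x\in M\in\cA$ and $u\in\R^n$. Here $J(x)$
is the set of $m\times n$ matrices whose $i$th row lies in
$\partial_CF_i(x)+N_M(x)$ for each $i$.
\end{enumerate}
\end{condition}

We restate some of these conditions before comparing them. Define the graph map
$\Phi(x)=(x,F(x))$ and the \emph{residual}
\[
e(x,z)=\dist(\{w\},D(x,u))=\sup_{v\in D(x,u)}\|w-v\|,
\qquad z=(u,w)\in\R^n\times\R^m.
\]
Assumption~\ref{ass} gives $\|v\|\le L\|u\|$ for $v\in D(y,u)$ and $y$ near $x$,
so $e$ is finite. It is semialgebraic and positively homogeneous in $z$, and it
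vanishes exactly when $D(x,u)=\{w\}$. By the triangle inequality,
$e(y,\cdot)$ is $(L+1)$-Lipschitz for all $y$ near $x$.

\paragraph{Semismoothness.}
For $y$ near $x$, the sets in condition~\ref{c1} are nonempty and lie in a fixed
ball. Their outer limit is therefore $\{0\}$ exactly when their elements tend to
zero uniformly. So condition~\ref{c1} says that $e$ is small on secants of the
graph: at every $x$,
\begin{equation}\label{eq:secant}
e\big(y,\Phi(y)-\Phi(x)\big)=o(\|y-x\|)\qquad\text{as }y\to x.
\end{equation}

\paragraph{Conservative derivative.}
Condition~\ref{c3} says that $e$ vanishes on velocities along the graph:
\begin{equation}\label{eq:velocity}
e(\gamma(t),\dot\sigma(t))=0\quad\text{for a.e. }t,
\qquad\text{where }\sigma=\Phi\circ\gamma.
\end{equation}
By homogeneity, any compact interval may be used in place of $[0,1]$.

\paragraph{Stratified subdifferential.}
Define the coordinatewise Clarke derivative
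\[
C(x,u)=\langle\partial_CF_1(x),u\rangle\times\dots\times
\langle\partial_CF_m(x),u\rangle .
\]
The set $\langle N_M(x),u\rangle$ is $\{0\}$ if $u\in T_M(x)$, and is $\R$
otherwise. Accordingly, $J(x)u$ equals $C(x,u)$ in the first case and $\R^m$ in
the second. So condition~\ref{c5} says that for some partition $\cA$,
\begin{equation}\label{eq:five}
D(x,u)\subset C(x,u)\qquad\text{for all }(x,u)\in T\cA.
\end{equation}

\bigskip
Both $C$ and $(x,u)\mapsto\{F'(x,u)\}$ are semialgebraic, and both satisfy
Assumption~\ref{ass} because $F$ is locally Lipschitz. Whatever we prove about
$D$ thus applies to these two maps.

\subsection{Equivalence of \ref{c1}--\ref{c5}}

We start with the two implications that lead to semismoothness.

\begin{theorem}[From partitions to semismoothness]\label{thm:forward}
Under Assumption~\ref{ass}, condition~\ref{c4} implies condition~\ref{c3}, and
condition~\ref{c3} implies condition~\ref{c1}.
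\end{theorem}

\begin{proof}
\emph{Implication $\ref{c4}\Rightarrow\ref{c3}$:}
Let $\gamma$ be absolutely continuous; then so is $F\circ\gamma$. Discard the
times at which either curve is not differentiable, and the isolated points of
the sets $\gamma^{-1}(M)$, $M\in\cA$. A subset of $\R$ has at most countably
many isolated points, so only a null set is lost. At a remaining time $t$, with
$\gamma(t)\in M$, the velocity $\dot\gamma(t)$ is a limit of quotients
$(\gamma(t_j)-\gamma(t))/(t_j-t)$ with $t_j\to t$ and $\gamma(t_j)\in M$. Hence
it lies in $T_M(\gamma(t))$. Condition~\ref{c4} and \eqref{eq:chain} now give
the chain rule at $t$.

\smallskip\noindent
\emph{Implication $\ref{c3}\Rightarrow\ref{c1}$:}
If \eqref{eq:secant} fails at $x$, then for some $\epsilon>0$ the point $x$ lies
in the closure of the semialgebraic set
\[
S=\{y\ne x:e(y,\Phi(y)-\Phi(x))>\epsilon\|y-x\|\}.
\]
Take $\gamma$ from Lemma~\ref{lem:curve} and put $\sigma=\Phi\circ\gamma$. By
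\eqref{eq:velocity} and the Lipschitz property of $e$, almost every small $t>0$
satisfies
\[
\epsilon<e\Big(\gamma(t),\frac{\sigma(t)-\sigma(0)}{t}\Big)
\le(L+1)\Big\|\frac{\sigma(t)-\sigma(0)}{t}-\dot\sigma(t)\Big\|.
\]
Since $\sigma$ is $C^1$ on $[0,\delta]$, the right side tends to zero as
$t\searrow0$. This is a contradiction.
\end{proof}

Semismoothness of Clarke subgradients, first proved in \cite{BDL}, now follows
without the projection formula.

\begin{corollary}[Clarke subgradients are semismooth]\label{cor:clarke}
The map $C$ satisfies condition~\ref{c1}.
\end{corollary}

\begin{proof}
The map $\{F'\}$ satisfies condition~\ref{c4} with $\cA=\{\R^n\}$, so it
satisfies condition~\ref{c1} by Theorem~\ref{thm:forward}. Given $x$ and
$\epsilon>0$, there is therefore an open ball $U$ around $x$ such that
\[
|F_i(y)-F_i(x)-\langle g,y-x\rangle|\le\epsilon\|y-x\|
\]
whenever $F_i$ is differentiable at $y\in U$ and $g=\nabla F_i(y)$. This
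inequality is preserved under limits in $(y,g)$ and under convex combinations in
$g$. Hence it holds for all $i$, all $y\in U$ and all $g\in\partial_CF_i(y)$.
\end{proof}

One more implication closes the cycle, and the other two conditions then follow.

\begin{theorem}[Equivalence]\label{thm:main}
Let $F$ be semialgebraic and locally Lipschitz, and let $D$ be a semialgebraic
map satisfying Assumption~\ref{ass}. Then each of conditions
\ref{c1}--\ref{c5} implies all the others.
\end{theorem}

\begin{proof}
\emph{Implication $\ref{c1}\Rightarrow\ref{c4}$:}
Let $\cA$ be the partition that Lemma~\ref{lem:cont} provides for the residual
$e$. Given $x\in M\in\cA$ and $u\in T_M(x)$, choose a $C^1$ curve $\gamma$ in
$M$ with $\gamma(0)=x$ and $\dot\gamma(0)=u$. Then
\[
e\big(x,(u,F'(x,u))\big)
=\lim_{t\searrow0}e\Big(\gamma(t),\frac{\Phi(\gamma(t))-\Phi(x)}{t}\Big)=0.
\]
The first equality uses \eqref{eq:chain} and continuity of $e$ on
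$M\times\R^{n+m}$. The second uses homogeneity, \eqref{eq:secant} and
$\|\gamma(t)-x\|=O(t)$. Thus $D(x,u)=\{F'(x,u)\}$. Together with
Theorem~\ref{thm:forward}, this proves
$\ref{c1}\Leftrightarrow\ref{c3}\Leftrightarrow\ref{c4}$ for every semialgebraic
map satisfying Assumption~\ref{ass}.

\smallskip\noindent
\emph{Equivalence $\ref{c2}\Leftrightarrow\ref{c3}$:}
The reflection $\hat D(x,u)=-D(x,-u)$ is one such map. Condition~\ref{c2} for
$D$ is condition~\ref{c1} for $\hat D$, and so is equivalent to
condition~\ref{c3} for $\hat D$. Replacing each curve $\gamma(t)$ by
$\gamma(1-t)$ turns the latter into condition~\ref{c3} for $D$.

\smallskip\noindent
\emph{Equivalence $\ref{c4}\Leftrightarrow\ref{c5}$:}
By Corollary~\ref{cor:clarke}, the implication $\ref{c1}\Rightarrow\ref{c4}$
applies to $C$. It gives a partition $\cA_0$ with
\begin{equation}\label{eq:proj}
C(x,u)=\{F'(x,u)\}\qquad\text{for all }(x,u)\in T\cA_0.
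\end{equation}
Both condition~\ref{c4} and \eqref{eq:five} persist under refinement, so in
either one we may assume that $\cA$ refines $\cA_0$. Then \eqref{eq:five} reads
$D(x,u)\subset\{F'(x,u)\}$ on $T\cA$. Since $D(x,u)$ is nonempty, this is
condition~\ref{c4}.
\end{proof}

For $m=1$, identity \eqref{eq:proj} is the locally Lipschitz case of the
projection formula of \cite{BDLS}, in the form that \cite{DD} takes as an input.
The two extensions noted in \cite{DD} are also retained. It is enough to test
condition~\ref{c3} on semialgebraic curves, because the proof of
$\ref{c3}\Rightarrow\ref{c1}$ uses no others. Moreover, the whole argument
applies in any o-minimal expansion of the real field, where first-order
definitions and Theorem~\ref{thm:cell} remain available.

\end{document}
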